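\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Gap}{\mathrm{Gap}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Sharp conditional coverage of ellipsoidal conformal sets\\ for multi-dimensional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
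\maketitle

\begin{abstract}
The ellipsoidal conformal method of Xu, Jiang and Xie (2024) uses the same $T$ residuals in $\R^p$ to estimate a covariance matrix and to calibrate a radius. Their bound on the conditional coverage gap decays more slowly than $T^{-1/4}$ and requires $T\gg p^3$. Under weaker moment conditions, we bound the gap, up to a logarithm, by $Lp/\sqrt T+Lp^2/T+(L\sqrt p\,\delta_T)^{2/3}$. Here $L$ is the Lipschitz constant of the score distribution and $\delta_T$ is the prediction error. A lower bound shows that, for bounded $L$, the sample size $T\gg Lp^2$ is also necessary. If the Lipschitz condition extends to nearby ellipsoids, the worst-case gap has exact order $1/\sqrt T+Lp^2/T+(L\sqrt p\,\delta_T)^{2/3}$. For strongly mixing noise with unknown covariance, we obtain the rate $T^{-1/2}\log T+\delta_T^{2/3}$ in fixed dimension.
\end{abstract}

\section{Introduction}

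Conformal prediction (CP) turns a point forecast into a prediction set by ranking a new residual among past ones \citep{vovk}. For a vector response, a natural ranking uses the Mahalanobis distance, and the resulting sets are ellipsoids. The method \texttt{MultiDimSPCI} of \citet{xjx} applies this idea to time series. It takes the center, shape and radius of the ellipsoid from a single sample of $T$ residuals.

Because the sample is reused, the calibration and test scores are not exchangeable, even for i.i.d.\ noise. The main theorem of \citet[Theorem 4.12]{xjx} bounds the resulting conditional coverage gap. Their bound is the first row of Table~\ref{tab}, where $q>4$ is the number of finite moments. It can vanish only if $T\gg p^{(3q-4)/(q-4)}>p^3$, and it comes without a lower bound. It therefore leaves open how much data the method needs. Our contributions are the following.
\begin{itemize}
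\item In the setting of that theorem, and with four moments only, we improve the dependence on each of $T$, $p$ and $\delta_T$ (Theorem~\ref{t1}).
\item We prove a lower bound (Theorem~\ref{t3}) that identifies $Lp^2$ as the critical sample size. This is $p^2$ for constant $L$, and $p^{3/2}$ when $L\asymp p^{-1/2}$, as for a $\chi^2_p$ score.
\item Under a Lipschitz condition for nearby ellipsoids, we match the lower bound up to a constant in $T$, $p$, $L$ and $\delta_T$ simultaneously (Theorem~\ref{t2} and Corollary~\ref{exact}).
\item We extend the analysis to strongly mixing noise with estimated covariance (Corollary~\ref{mix}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Coverage gaps with estimated covariance. Logarithms are suppressed, and the third row has none.}\label{tab}
\begin{tabular}{lll}
\toprule
Result & Noise & Order of the bound\\
\midrule
\citet{xjx} & i.i.d. & $(L+1)\big(p^{3/4-1/q}T^{-1/4+1/q}+p^{3/4}\delta_T^{1/2}\big)$\\
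Theorem~\ref{t1} & i.i.d. & $Lp/\sqrt T+Lp^2/T+(L\sqrt p\,\delta_T)^{2/3}$\\
Corollary~\ref{exact} (exact) & i.i.d., Assumption~\ref{a4} & $1/\sqrt T+Lp^2/T+(L\sqrt p\,\delta_T)^{2/3}$\\
\midrule
\citet{yu} & mixing, fixed $p$ & $T^{-1/5}+\delta_T^{1/2}$\\
Corollary~\ref{mix} & mixing, fixed $p$ & $T^{-1/2}+\delta_T^{2/3}$\\
\bottomrule
\end{tabular}
\end{table}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the supremum norm of a function. We put $\log_+x=\max\{\log x,0\}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and $\kappa$ in Assumption~\ref{a3} and may change from line to line.

\subsection{Literature review}

\noindent\textit{CP for one-dimensional time series.} For a scalar response, \citet{xx} prove a gap of order $\sqrt{\log T/T}+\delta_T^{2/3}$. The truncation argument behind our exponent $2/3$ is theirs. The additional difficulty here is that prediction errors also enter the covariance estimate. \citet{bp} give sharp marginal guarantees for split CP under $\beta$-mixing, with a score that is not fitted to the calibration data.

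\medskip\noindent\textit{CP for multi-dimensional data.} The closest work after \citet{xjx} is \citet{yu}, who allow a thresholded covariance estimate under strong mixing and obtain the fourth row of Table~\ref{tab}. \citet{mx} and \citet{dua} avoid reuse by fitting the shape and the radius on separate blocks. \citet{hmg} obtain marginally valid ellipsoids by including the test point in the covariance. We analyze the original procedure, with neither modification. We know of no earlier lower bound for it.

\medskip\noindent\textit{Stability and tolerance regions.} Comparing leave-one-out with leave-two-out fits goes back to \citet{rw}, and \citet{cdh} use it to estimate the mass of a random set. Training-conditional coverage for stable algorithms is studied by \citet{sl}, \citet{lb} and \citet{als}, the last through a L\'evy-type distance like the one we use. Our version of the argument places the threshold at the population quantile of the fitted score. Two observations then interact only if both lie in a thin shell, which avoids losing a square root. The use of empirical process theory for ellipsoidal tolerance regions is classical \citep{dem}.

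\section{Problem setup}

Let $p\ge2$ and
\[
Y_t=f(X_t)+\varepsilon_t\in\R^p,\qquad t=1,\dots,T+1.
\]
The function $f$ is unknown. The $\varepsilon_t$ have a common law with mean zero and invertible covariance $\Sigma$. A predictor $\hat f$ gives residuals $\hat\varepsilon_t=Y_t-\hat f(X_t)$ and prediction errors $\Delta_t=\hat\varepsilon_t-\varepsilon_t$.

Let $\cD$ be the $\sigma$-algebra generated by $\hat f$, $\{(X_t,Y_t)\}_{t\le T}$ and $X_{T+1}$. For $\alpha\in(0,1)$, the conditional coverage gap of a region $\widehat C$ is
\[
\Gap(\widehat C)=\big|\p(Y_{T+1}\in\widehat C\mid\cD)-(1-\alpha)\big|.
\]
This conditions on the calibration data as well as the test feature. The gap given $X_{T+1}$ alone is at most $\E[\Gap(\widehat C)\mid X_{T+1}]$.

\section{Method}

\subsection{Ellipsoidal uncertainty set}

We recall the region of \citet{xjx}, with empirical quantiles as in their theory. Let $\bar\varepsilon$ and $\widehat\Sigma$ be the sample mean and covariance (with divisor $T-1$) of $\hat\varepsilon_1,\dots,\hat\varepsilon_T$, and let
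\[
\hat e(x)=(x-\bar\varepsilon)^\top\widehat\Sigma^{-1}(x-\bar\varepsilon).
\]
For $a\in(0,1]$, let $\widehat Q(a)$ be the $\lceil aT\rceil$-th smallest of $\hat e(\hat\varepsilon_1),\dots,\hat e(\hat\varepsilon_T)$, and put $\widehat Q(0)=-\infty$. For $\beta\in[0,\alpha]$, the region is
\[
\widehat C_\beta=\big\{y:\widehat Q(\beta)\le\hat e\big(y-\hat f(X_{T+1})\big)\le\widehat Q(1-\alpha+\beta)\big\}.
\]
Thus $\widehat C_0$ is an ellipsoid, and $\beta$ may also be chosen to minimize volume. If $\widehat\Sigma$ is singular, any region may be returned. We keep the centering by $\bar\varepsilon$, which the earlier analysis sets to zero.

\subsection{Scores as leverages}

Put $z_t=\Sigma^{-1/2}\varepsilon_t$, $d_t=\Sigma^{-1/2}\Delta_t$ and $e_t=\|z_t\|^2$. We absorb the centering by adding an intercept:
\[
v_t=(1,z_t),\qquad \hat v_t=(1,z_t+d_t),\qquad
S=\frac1T\sum_{t=1}^Tv_tv_t^\top,\qquad \widehat S=\frac1T\sum_{t=1}^T\hat v_t\hat v_t^\top .
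\]
Let $\mu$ be the law of $v_t$, and note that $\E v_tv_t^\top=I$. For $t\le T+1$ define
\[
h_t=v_t^\top S^{-1}v_t,\qquad \hat h_t=\hat v_t^\top\widehat S^{-1}\hat v_t .
\]
Block inversion gives $\hat h_t=1+\frac{T}{T-1}\hat e(\hat\varepsilon_t)$, so $\hat h$ and $\hat e$ define the same region.

Let $H$ be the empirical CDF of $h_1,\dots,h_T$, and let $r_a$ be their $\lceil aT\rceil$-th smallest value. We set $r_a=-\infty$ for $a\le0$ and $r_a=\infty$ for $a>1$. Let $G(r)=\p(h_{T+1}\le r\mid\cD)$. Define $\widehat H$, $\hat r_a$ and $\widehat G$ from $\hat h$ in the same way. Then
\begin{equation}\label{cov}
\p(Y_{T+1}\in\widehat C_\beta\mid\cD)=\widehat G(\hat r_{1-\alpha+\beta})-\widehat G(\hat r_\beta-).
\end{equation}
Finally, $F$ is the CDF of $\|v_t\|^2=1+e_t$, and $\widetilde F$ is its empirical version over $t\le T$.

\section{Theoretical Analysis}

We first state the assumptions and the improved guarantee, then the exact rate, and last the extension to dependent noise. All proofs are in Appendix~\ref{app}.

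\begin{assumption}[i.i.d.\ and Lipschitz]\label{a1}
The vectors $\varepsilon_1,\dots,\varepsilon_{T+1}$ are i.i.d., $\varepsilon_{T+1}$ is independent of $\cD$, and the CDF of $e_t$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Estimation quality]\label{a2}
For some $\eta\in[0,1/4]$, almost surely $\frac1T\sum_{t\le T}\|d_t\|^2\le\eta^2$ and $\|d_{T+1}\|\le\eta$.
\end{assumption}

\begin{assumption}[Tail behavior]\label{a3}
Almost surely $e_t\le Kp$, and $\E\langle z_t,u\rangle^4\le\kappa$ for all unit vectors $u$.
\end{assumption}

\begin{remark}
\citet{xjx} work with $\Sigma\succeq\lambda I$, $\|\varepsilon_t\|^2\le K_1p$, and bounded $q$-th moments of the marginals for some $q>4$. Their conditions give ours with $K=K_1/\lambda$ and $\eta=\delta_T/\sqrt\lambda$. Their bound exceeds one if $\eta>1/4$. The independence of $\varepsilon_{T+1}$ is implicit in their proof, where the conditioning is dropped. We need no assumption on the eigenvalues of $\widehat\Sigma$.
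\end{remark}

The arguments take place on the event $\Omega$ on which
\begin{equation}\label{omega}
\|S-I\|\le\frac1{10}\qquad\text{and}\qquad
\frac1T\sum_{t=1}^T(v_t^\top Bv_t)^2\le9\kappa p\|B\|_F^2\quad\text{for all symmetric }B.
\end{equation}
The first lemma controls the scores of the true noise. Its proof bounds the covariance error along one direction at a time, which is sharper than using the spectral norm.

\begin{lemma}[Effect of estimating the covariance]\label{l1}
Suppose Assumptions \ref{a1} and \ref{a3} hold, $\delta\in(0,1)$, and $T\ge Cp\log(2T/\delta)$. Put
\begin{equation}\label{sdef}
s=\log\frac2\delta+\log_+\frac{T}{Lp^2}.
\end{equation}
With probability at least $1-\delta$, the event $\Omega$ holds and
\[
\|H-F\|_\infty+\|G-F\|_\infty\le CL\Big(p\sqrt{s/T}+p^2s/T\Big).
\]
\end{lemma}

For two CDFs, let $\ell(F_1,F_2)$ be the least $x\ge0$ such that $F_1(r)\le F_2(r+x/L)+x$ and $F_2(r)\le F_1(r+x/L)+x$ for all $r$.

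\begin{lemma}[Effect of the prediction errors]\label{l2}
Under Assumptions \ref{a1}--\ref{a3}, on $\Omega$ the matrix $\widehat S$ is invertible and
\[
\max\{\ell(\widehat H,H),\ \ell(\widehat G,G)\}\le C(L\sqrt p\,\eta)^{2/3}.
\]
\end{lemma}

Together these give the improved form of the main theorem of \citet{xjx}.

\begin{theorem}[Conditional guarantee for i.i.d.\ noise]\label{t1}
Suppose Assumptions \ref{a1}--\ref{a3} hold, $\delta\in(0,1)$, and $T\ge Cp\log(2T/\delta)$. Let $s$ be as in \eqref{sdef}. With probability at least $1-\delta$,
\[
\sup_{\beta\in[0,\alpha]}\Gap(\widehat C_\beta)\le C\left(Lp\sqrt{\frac sT}+\frac{Lp^2s}{T}+(L\sqrt p\,\eta)^{2/3}\right).
\]
\end{theorem}

\begin{remark}
Let $B_0$ be the first row of Table~\ref{tab}, and suppose $B_0\le1$. Up to constants and logarithms, the three terms above are at most $B_0^2$, $B_0^4$ and $B_0^{4/3}$. The sample size condition loses nothing, since the earlier bound exceeds one unless $T\ge p^3/\delta$. The dependence on $1/\delta$ is now logarithmic rather than polynomial. The supremum covers the volume-minimizing choice of $\beta$.
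\end{remark}

The dependence on $\eta$ becomes linear when each prediction is made without knowledge of the current noise. An example is an autoregression with $\hat f$ trained on separate data.

\begin{corollary}[Guarantee for hold-out predictors]\label{hold}
In the setting of Theorem~\ref{t1}, suppose that each $\varepsilon_t$ is independent of $(\varepsilon_1,\dots,\varepsilon_{t-1},\Delta_1,\dots,\Delta_t)$. Then the conclusion also holds with $s=\log(16T/\delta)$ and with $Lp\eta$ in place of $(L\sqrt p\,\eta)^{2/3}$.
\end{corollary}

The term $Lp/\sqrt T$ comes from fluctuations of $S$ that affect calibration and test scores alike. It cancels if the fitted ellipsoid, like the true one, has little mass near its boundary. Let $\cA$ be the set of symmetric $(p+1)\times(p+1)$ matrices with $\|A-I\|\le1/4$, and let $G_A(r)=\mu\{v:v^\top Av\le r\}$.

\begin{assumption}[Lipschitz for nearby ellipsoids]\label{a4}
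The CDF $G_A$ is $L$-Lipschitz for every $A\in\cA$.
\end{assumption}

\begin{remark}
The case $A=I$ is already part of Assumption~\ref{a1}. By Lemma~\ref{radial}, Assumption~\ref{a4} holds for every elliptical law such that $e_t\ge1/3$ and $e_t$ has density at most $L/2$. For example, a standard Gaussian vector conditioned to have squared norm in $[1,2p]$ satisfies it with $L\asymp p^{-1/2}$.
\end{remark}

In the next two theorems, $L_*=\min\{L,\sqrt T/p\}$.

\begin{theorem}[Sharp conditional guarantee]\label{t2}
Suppose Assumptions \ref{a1}--\ref{a3} and \ref{a4} hold and $T\ge Cp\log(2T)$. Fix $\beta\in[0,\alpha]$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\Gap(\widehat C_\beta)\le\frac{C}{\sqrt\delta}\left(\frac1{\sqrt T}+\frac{L_*p^2}{T}\right)+C(L\sqrt p\,\eta)^{2/3}.
\]
The same bound without the factor $1/\sqrt\delta$ holds for $\E\,\Gap(\widehat C_\beta)$.
\end{theorem}

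\begin{theorem}[Lower bound]\label{t3}
There are $c,C>0$, depending only on $\alpha$, with the following property. Let $p\ge2$, $T\ge Cp\log(2T)$, $L\ge11/p$ and $\eta\in[0,1/4]$. There are a spherically symmetric noise law and a predictor that satisfy Assumptions \ref{a1}--\ref{a3} and \ref{a4} with $K=4$ and $\kappa=12$, and for which, with probability at least $c$,
\[
\p(Y_{T+1}\in\widehat C_0\mid\cD)\le1-\alpha-c\min\left\{1,\ \frac1{\sqrt T}+\frac{L_*p^2}{T}+(L_*\sqrt p\,\eta)^{2/3}\right\}.
\]
\end{theorem}

The restriction $L\ge11/p$ is mild, because every noise law has $L\ge1/(2p)$.

\begin{corollary}[Exact rate and critical sample size]\label{exact}
Fix $\alpha$, $K\ge4$ and $\kappa\ge12$, and let constants depend on them. Suppose $T\ge Cp\log(2T)$ and $L\ge11/p$.
\begin{enumerate}
\item[(a)] If $L\le\max\{1,\sqrt T/p\}$, then over all models satisfying Assumptions \ref{a1}--\ref{a3} and \ref{a4},
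\[
\sup\E\,\Gap(\widehat C_0)\asymp\min\left\{1,\ \frac1{\sqrt T}+\frac{Lp^2}{T}+(L\sqrt p\,\eta)^{2/3}\right\}.
\]
If $L>\sqrt T/p$ and $\eta=0$, the supremum is of order $\min\{1,p/\sqrt T\}$.
\item[(b)] Take any sequence of parameters with $\eta=0$ and $L$ bounded. Under Assumptions \ref{a1}--\ref{a3} alone, $\sup\E\,\Gap(\widehat C_0)\to0$ if and only if $T/(Lp^2)\to\infty$.
\end{enumerate}
\end{corollary}

\begin{remark}
The term $Lp^2/T$ has a simple source. Each calibration residual lowers its own score by about $p^2/T$ through its contribution to $\widehat\Sigma$, and the test residual does not.

The last term is attained by a predictor that slightly overfits the calibration data, which Assumption~\ref{a2} permits. For known $\Sigma$, \citet[Corollaries 4.14 and 4.18]{xjx} state bounds that are linear in $\delta_T$. Their Lemma B.4 omits the cross term $2\varepsilon_t^\top\widehat\Sigma^{-1}\Delta_t$. Step 4 of the proof of Theorem~\ref{t3}, with $S$ and $\widehat S$ replaced by $I$, shows that a linear rate needs a further condition, such as the one in Corollary~\ref{hold}.
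\end{remark}

For dependent noise, the past carries information about $\varepsilon_{T+1}$, so we condition on the test feature only. Let $\alpha_k$ be the supremum of $|\p(E_1\cap E_2)-\p(E_1)\p(E_2)|$ over all $n$, $E_1\in\sigma(\varepsilon_t:t\le n)$ and $E_2\in\sigma(\varepsilon_t:t\ge n+k)$.

\begin{corollary}[Guarantee with estimated covariance under strong mixing]\label{mix}
Let the noise sequence be strictly stationary and independent of $X_{T+1}$, with $\sum_{k\ge1}\alpha_k\le M$ for some $M\ge1$. Suppose that the CDF of $e_t$ is $L$-Lipschitz, that $e_t\le Kp$, and that Assumption~\ref{a2} holds. For $T\ge2$ and fixed $\beta\in[0,\alpha]$,
\[
\big|\p(Y_{T+1}\in\widehat C_\beta\mid X_{T+1})-(1-\alpha)\big|
\le C\left(\sqrt{\frac MT}\,(\log T+Lp^2)+Lp\eta+(L\sqrt p\,\eta)^{2/3}\right).
\]
\end{corollary}

\begin{remark}
In fixed dimension the rate in $T$ is $T^{-1/2}\log T$. \citet{xjx} give $T^{-1/3}(\log T)^{2/3}$ with $\Sigma$ known, and \citet{yu} give $T^{-1/5}$ with $\Sigma$ estimated.
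\end{remark}

\section{Discussions}

Reusing the calibration residuals for the covariance has a vanishing effect on coverage when $T\gg Lp^2$. Otherwise it can cause a constant loss. In that regime one should split the sample or include the test point in the covariance.

Three questions remain open. First, without Assumption~\ref{a4} our upper and lower bounds agree up to a logarithm, for bounded $L$, when $T=O(p^2)$ or $Lp=O(1)$. We have not determined the exact rate in the remaining range. Second, we do not claim that the dependence on $p$ in Corollaries \ref{hold} and \ref{mix} is optimal. Third, like the theorem they improve, our results concern empirical quantiles and do not cover radii fitted by quantile regression.

\appendix
\section{Proof}\label{app}

Write $b=(L\sqrt p\,\eta)^{2/3}$. The Lipschitz condition gives $p=\E e_t\ge\int_0^{1/L}(1-Lx)\,dx$, so $Lp\ge1/2$. Since $K,\kappa\ge1$, a vector $v\sim\mu$ satisfies
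\begin{equation}\label{mom}
\|v\|^2\le2Kp,\qquad\E\langle v,u\rangle^4\le4\kappa\|u\|^4,\qquad\E(v^\top Bv)^2\le8\kappa p\|B\|_F^2
\end{equation}
for all $u$ and all symmetric $B$. The second bound follows from Minkowski's inequality. For the third, let $\lambda_j$ be the eigenvalues of $B$. The $L^2$ norm of $v^\top Bv$ is at most $2\sqrt\kappa\sum_j|\lambda_j|\le2\sqrt{\kappa(p+1)}\,\|B\|_F$.

\begin{lemma}\label{good}
Under Assumptions \ref{a1} and \ref{a3}, $\p(\Omega^c)\le Cp^2e^{-cT/p}$. In particular, $\p(\Omega^c)\le T^{-2}$ if $T\ge Cp\log(2T)$.
\end{lemma}

\begin{proof}
Let $W_t$ be i.i.d.\ positive semidefinite $n\times n$ matrices with $\|\E W_t\|\le1$ and $\|W_t\|\le R$, where $R\ge1$. The matrix Bernstein inequality \citep[Theorem 1.4]{tropp} gives
\[
\p\Big(\Big\|\frac1T\sum_{t\le T}(W_t-\E W_t)\Big\|>\frac1{10}\Big)\le2ne^{-cT/R}.
\]
Apply this first to $W_t=v_tv_t^\top$, with $R=2Kp$. Then apply it to the operator $W_t:B\mapsto(v_t^\top Bv_t)v_tv_t^\top/(8\kappa p)$ on symmetric matrices with the Frobenius inner product. By \eqref{mom}, this operator has $\|\E W_t\|\le1$ and $\|W_t\|\le K^2p$.
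\end{proof}

\subsection{The general guarantee}

\begin{proof}[Proof of Lemma~\ref{l1}]
We use Bernstein's inequality in a Hilbert space \citep{pinelis}. If $\xi_j$ are independent and centered, with $\|\xi_j\|\le R$ and $\sum_j\E\|\xi_j\|^2\le V$, then $\|\sum_j\xi_j\|\le C(\sqrt{Vs}+Rs)$ with probability at least $1-2e^{-s}$.

Let $D=S-I$. Since $S^{-1}=I-D+DS^{-1}D$, on $\Omega$ we have
\begin{equation}\label{resolvent}
|v^\top(S^{-1}-I)v|\le|v^\top Dv|+2\|Dv\|^2 .
\end{equation}
Fix $t\le T+1$ and condition on $v_t=v$. For $j\ne t$, \eqref{mom} gives two facts.
\begin{itemize}
\item The scalars $\langle v_j,v\rangle^2-\|v\|^2$ are centered, are bounded by $Cp^2$, and have variance at most $Cp^2$.
\item The vectors $\langle v_j,v\rangle v_j-v$ are centered, are bounded by $Cp^{3/2}$, and have second moment at most $2Kp\|v\|^2\le Cp^2$.
\end{itemize}
If $t\le T$, the term $j=t$ adds at most $Cp^2/T$ to $|v^\top Dv|$ and at most $Cp^{3/2}/T$ to $\|Dv\|$. Hence, for any $s\in[\log2,T/p]$, with probability at least $1-4e^{-s}$,
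\[
|v^\top Dv|\le C\big(p\sqrt{s/T}+p^2s/T\big),\qquad\|Dv\|^2\le Cp^2s/T .
\]
Put $\sigma=C(p\sqrt{s/T}+p^2s/T)$ with $C$ large. Then \eqref{resolvent} gives
\begin{equation}\label{onepoint}
\p\big(\Omega\cap\{|h_t-\|v_t\|^2|>\sigma\}\big)\le4e^{-s},\qquad t\le T+1 .
\end{equation}

Now take $s$ from \eqref{sdef}. It is admissible because $Lp^2\ge1$ gives $s\le\log(2T/\delta)$. Call $t$ bad if $|h_t-\|v_t\|^2|>\sigma$. Let $\pi$ be the fraction of bad $t\le T$ plus the probability, given $\cD$, that $T+1$ is bad. Since $F$ is $L$-Lipschitz,
\[
\|H-F\|_\infty+\|G-F\|_\infty\le\|\widetilde F-F\|_\infty+2L\sigma+\pi .
\]
By \eqref{onepoint} and Markov's inequality, $\pi\one_\Omega\le16e^{-s}/\delta\le8Lp^2/T$ except with probability $\delta/2$. The Dvoretzky--Kiefer--Wolfowitz inequality states that $\p(\|\widetilde F-F\|_\infty>x)\le2e^{-2Tx^2}$ \citep{massart}. So $\|\widetilde F-F\|_\infty\le C\sqrt{s/T}\le CL\sigma$ except with probability $\delta/4$. Finally, $\p(\Omega^c)\le\delta/4$ by Lemma~\ref{good}.
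\end{proof}

\begin{proof}[Proof of Lemma~\ref{l2}]
We may assume $\eta>0$. Let $V$ and $\widehat V$ have rows $v_t^\top/\sqrt T$ and $\hat v_t^\top/\sqrt T$ for $t\le T$. Then $\|\widehat V-V\|_F\le\eta\le1/4$, and the singular values of $V$ lie in $[\sqrt{0.9},\sqrt{1.1}]$. Hence $\|\widehat S^{-1}\|\le3$ and $\|\widehat S-S\|_F\le3\eta$. The matrix
\[
B=\widehat S^{-1}-S^{-1}=\widehat S^{-1}(S-\widehat S)S^{-1}
\]
therefore has $\|B\|_F\le10\eta$. Expanding $\hat h_t$ gives, for $t\le T+1$,
\begin{equation}\label{expand}
|\hat h_t-h_t|\le|v_t^\top Bv_t|+C\sqrt p\,\|d_t\|+3\|d_t\|^2 .
\end{equation}
So far we have used only the first part of \eqref{omega}.

Let $w=b/L=(p\eta^2/L)^{1/3}$, which is at most $p$. If $\|d_t\|\le cw/\sqrt p$ with $c$ small, the last two terms in \eqref{expand} sum to at most $w/2$. Thus
\[
\one\{|\hat h_t-h_t|>w\}\le Cw^{-2}\big((v_t^\top Bv_t)^2+p\|d_t\|^2\big).
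\]
By \eqref{omega}, the average of the right side over $t\le T$ is at most $Cp\eta^2/w^2=Cb$. For $t=T+1$, its expectation given $\cD$ is at most $Cb$ by \eqref{mom}, because $B$ is $\cD$-measurable. Since $Lw=b$, both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
For $a\in(0,1]$ we have $\widehat H(\hat r_a-)\le a\le\widehat H(\hat r_a)$. As $F$ is continuous,
\begin{equation}\label{quant}
|F(\hat r_a)-a|\le\|\widehat H-F\|_\infty ,
\end{equation}
and this also holds for $a=0$. By \eqref{cov},
\begin{equation}\label{gapsup}
\sup_\beta\Gap(\widehat C_\beta)\le2\|\widehat H-F\|_\infty+2\|\widehat G-F\|_\infty .
\end{equation}
Since $F$ is $L$-Lipschitz, $\|\widehat H-F\|_\infty\le\|H-F\|_\infty+2\ell(\widehat H,H)$, and likewise for $\widehat G$. Now apply Lemmas \ref{l1} and \ref{l2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{hold}]
Use \eqref{onepoint} with $s=\log(16T/\delta)$ and a union bound over $t\le T$. Then use \eqref{expand} with $|v_t^\top Bv_t|\le Cp\eta$. Except with probability $\delta/2$, for all $t\le T$,
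\[
\big|\hat h_t-\|v_t\|^2\big|\le u_t:=\sigma+C\big(p\eta+\sqrt p\,\|d_t\|+\|d_t\|^2\big).
\]
So $\widehat H(r)$ lies between the two averages $\frac1T\sum_t\one\{\|v_t\|^2\le r\pm u_t\}$. For fixed $r$ and either sign, the variables $\one\{\|v_t\|^2\le r\pm u_t\}-F(r\pm u_t)$ are martingale differences bounded by one. Moreover,
\[
\frac1T\sum_{t\le T}|F(r\pm u_t)-F(r)|\le L\sigma+CLp\eta .
\]
Apply Azuma's inequality at the points $r=F^{-1}(j/T)$, $1\le j<T$, and use monotonicity elsewhere. Except with further probability $\delta/4$, this gives $\|\widehat H-F\|_\infty\le C(\sqrt{s/T}+L\sigma+Lp\eta)$.

Also $|\hat h_{T+1}-h_{T+1}|\le Cp\eta$ on $\Omega$. Lemma~\ref{l1} at level $\delta/4$ then gives $\|\widehat G-F\|_\infty\le C(L\sigma+Lp\eta)$. Conclude by \eqref{gapsup}.
\end{proof}

\subsection{The sharp guarantee}

Here Assumptions \ref{a1}, \ref{a3} and \ref{a4} hold, and $T\ge Cp\log(2T)$. For $A\in\cA$ and $a\in(0,1)$, let
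\[
\rho_a(A)=\min\{r:G_A(r)\ge a\},\qquad
\cE_a(A)=\{v:\|v\|^2\le2Kp,\ v^\top Av\le\rho_a(A)\}.
\]
Then $\mu(\cE_a(A))=a$ exactly. For $J\subset\{1,\dots,T\}$ with $|J|\le2$, let $S_J=S-\frac1T\sum_{t\in J}v_tv_t^\top$. Put $A_J=S_J^{-1}$ if this inverse exists and lies in $\cA$, and $A_J=I$ otherwise. Thus $A_J$ is independent of $\{v_t\}_{t\in J}$.

On $\Omega$, every $S_J$ satisfies $\|S_J-I\|\le1/5$. Hence $A_J=S_J^{-1}$ and $\|A_J-A_{J'}\|\le Cp/T$. The two quadratic forms then differ by at most $w=Cp^2/T$ when $\|v\|^2\le2Kp$, and so do their quantiles $\rho_a$. Therefore, on $\Omega$,
\begin{equation}\label{shell}
\cE_a(A_J)\,\triangle\,\cE_a(A_{J'})\subset\cB(A_{J'}),\qquad\text{where }\ \cB(A)=\{v:|v^\top Av-\rho_a(A)|\le2w\}.
\end{equation}
By Assumption~\ref{a4}, $\mu(\cB(A))\le4Lw$ for every $A\in\cA$.

\begin{lemma}\label{l2o}
For $a\in(0,1)$, let $N_a=\frac1T\sum_{t\le T}\one\{v_t\in\cE_a(A_\emptyset)\}$. Then
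\begin{equation}\label{second}
\E(N_a-a)^2\le C\big(T^{-1/2}+Lp^2/T\big)^2 .
\end{equation}
Moreover, for $a\in(0,1]$ and $x>0$,
\begin{equation}\label{tail}
\p\big(\Omega\cap\{|G(r_a)-a|>x\}\big)\le Cx^{-2}\big(T^{-1/2}+L_*p^2/T\big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\chi_i^J=\one\{v_i\in\cE_a(A_J)\}-a$, $\xi_i=\chi_i^{\{i\}}$ and $\zeta_i=\chi_i^\emptyset-\xi_i$. Then $N_a-a=\frac1T\sum_i(\xi_i+\zeta_i)$.

Fix $i\ne j$ and let $J=\{i,j\}$. Both $\xi_i$ and $\chi_i^J$ have mean zero given $\{v_t\}_{t\ne i}$, and $\chi_j^J$ does not depend on $v_i$. The same holds with $i$ and $j$ exchanged. Hence
\[
\E\,\xi_i\xi_j=\E\,(\xi_i-\chi_i^J)(\xi_j-\chi_j^J).
\]
The product on the right and the product $\zeta_i\zeta_j$ are bounded by one in absolute value. By \eqref{shell}, on $\Omega$ each of them vanishes unless both $v_i$ and $v_j$ lie in $\cB(A_J)$. Since $v_i$, $v_j$ and $A_J$ are independent,
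\[
\max\{|\E\,\xi_i\xi_j|,\ |\E\,\zeta_i\zeta_j|\}\le(4Lw)^2+\p(\Omega^c).
\]
Thus $\frac1T\sum_i\xi_i$ and $\frac1T\sum_i\zeta_i$ each have second moment at most $1/T+(4Lw)^2+T^{-2}$. This proves \eqref{second}.

On $\Omega$ we have $G=G_{A_\emptyset}$ and $N_a=H(\rho_a(A_\emptyset))$. If $G(r_a)>a+x$, then $r_a>\rho_{a+x}(A_\emptyset)$, so $N_{a+x}<a$. If $G(r_a)<a-x$, then $r_a<\rho_{a-x}(A_\emptyset)$, so $N_{a-x}\ge a$. Markov's inequality and \eqref{second} give \eqref{tail} when $L_*=L$.

For the other case, the sets $\{v:v^\top Av\le r\}$ form a class of VC dimension at most $Cp^2$. For a class of VC dimension $n$, the uniform deviation between the empirical and true measures has second moment at most $Cn/T$ \citep[Theorems 2.6.4 and 2.14.1]{vw}. Hence $\E[\one_\Omega\|H-G\|_\infty^2]\le Cp^2/T$. On $\Omega$ the function $G$ is continuous, so $|G(r_a)-a|\le\|H-G\|_\infty$ as in \eqref{quant}. This gives \eqref{tail} when $L_*=\sqrt T/p$.
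\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
The claim is trivial if $\delta<1/T$, so we may assume $\p(\Omega^c)\le\delta/2$. Let $y=Cb$ be the bound in Lemma~\ref{l2}. On $\Omega$, for $a\in(0,1]$, the inequality $\ell(\widehat H,H)\le y$ gives
\[
r_{a-y}-y/L\le\hat r_a\le r_{a+y}+y/L .
\]
Also $G$ is $L$-Lipschitz on $\Omega$, so $\|\widehat G-G\|_\infty\le2y$. Hence $\widehat G(\hat r_a)$ and $\widehat G(\hat r_a-)$ both lie in
\[
\big[G(r_{a-y})-3y,\ G(r_{a+y})+3y\big].
\]
Take $a=1-\alpha+\beta$ and, if $\beta>0$, also $a=\beta$. The levels $a\pm y$ are deterministic. Let $x=C\delta^{-1/2}(T^{-1/2}+L_*p^2/T)$. By \eqref{tail}, the inequalities $G(r_{a+y})\le a+y+x$ and $G(r_{a-y})\ge a-y-x$ all hold on $\Omega$, except with probability $\delta/2$. They are trivial when the level falls outside $(0,1]$. Now \eqref{cov} gives $\Gap(\widehat C_\beta)\le2x+8y$. Integrating over $\delta\in(0,1)$ bounds the expectation.
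\end{proof}

\subsection{The lower bound}

\begin{lemma}\label{radial}
For a unit vector $U\in\R^p$ and $A\in\cA$, let $\varphi_U(e)=v^\top Av$ with $v=(1,\sqrt e\,U)$. Then $\varphi_U'(e)\in[1/2,3/2]$ for $e\ge1/3$. Consequently, Assumption~\ref{a4} holds if $z_t=\sqrt e\,U$, where $e\ge1/3$ is independent of $U$ and has density at most $L/2$.
\end{lemma}

\begin{proof}
We have $\varphi_U'(e)=1+(0,U)^\top(A-I)v/\sqrt e$ and $\|v\|/\sqrt e\le2$. Given $U$, the variable $\varphi_U(e)$ therefore has density at most $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Constants may now depend on $\alpha$. Take $f=0$, $X_t=t$ and $\varepsilon_t=\sqrt{e_t}\,U_t$, with $U_t$ uniform on the sphere and independent of $e_t$. In every case below, $\E e_t=p$ and $1/3\le e_t\le4p$. Hence $\Sigma=I$, and $\E\langle z_t,u\rangle^4=3\E e_t^2/(p(p+2))\le12$ for unit $u$. Until Step 4 we take $\hat f=0$, so the coverage of $\widehat C_0$ is $G(r_{1-\alpha})$.

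\medskip\noindent\textit{Step 1: the term $T^{-1/2}$.}
Let $\pi=1-\alpha-T^{-1/2}$. Let $e_t$ be uniform on $[y,2y]$ with probability $\pi$ and uniform on $[5y,6y]$ otherwise. Choose $y\in[2p/11,2p/3]$ so that $\E e_t=p$. The density is at most $11/(2p)\le L/2$, so Lemma~\ref{radial} applies.

On $\Omega$, points of the first kind have score at most $(1+2y)/0.9$. Points of the second kind have score at least $(1+5y)/1.1$, which is larger. By the central limit theorem, with probability at least $c$ there are at least $(1-\alpha)T$ calibration points of the first kind. If $\Omega$ also holds, the region contains no point of the second kind. Its coverage is then at most $\pi$.

\medskip\noindent\textit{Step 2: a second law and a density bound.}
Let $C_1\ge1$ be a large constant, and put
\[
\omega=\max\{1/L,\ C_1p/\sqrt T,\ C_1p^2/T\},\qquad m=\frac{p^2}{\omega T}\le\frac1{C_1},\qquad\theta=\min\{\alpha,1-\alpha\}.
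\]
The sample size condition ensures $\omega\le p/2$. From now on $e_t$ is uniform on $[p-\omega,p+\omega]$. By Lemma~\ref{radial}, Assumption~\ref{a4} holds with constant $1/\omega\le L$. We apply \eqref{shell} and Lemma~\ref{l2o} with $1/\omega$ in place of $L$. The constants $C$ in the estimates of Steps 2--4 do not depend on $C_1$.

Call $A$ \emph{regular} if $A\in\cA$ and $\int|v^\top(A-I)v|\,d\mu\le\theta^2\omega/128$. We claim that, for regular $A$,
\begin{equation}\label{dens}
G_A'(r)\ge\frac1{6\omega}\qquad\text{for almost every $r$ with }G_A(r)\in[\theta/2,1-\theta/2].
\end{equation}
Markov's inequality at level $\theta\omega/8$ gives $\|G_A-F\|_\infty\le\theta/8$. Any such $r$ therefore has $|r-1-p|\le\omega-\theta\omega/2$.

Suppose $U$ satisfies $\varphi_U(p+\omega)\le r$. For $e\ge p+\omega-\theta\omega/4$, an event of probability $\theta/8$, we then have $\varphi_U(e)\le r\le1+e-\theta\omega/4$. By regularity, such $U$ have probability at most $1/4$. In the same way, $\varphi_U(p-\omega)\ge r$ has probability at most $1/4$. For all other $U$, the conditional density of $\varphi_U(e)$ at $r$ is at least $1/(3\omega)$. This proves \eqref{dens}.

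Let $J=\emptyset$ or $J=\{1\}$. On $\Omega$, \eqref{resolvent} also holds with $S_J$ in place of $S$. The second moments listed after \eqref{resolvent} give
\[
\E\Big[\one_\Omega\int|v^\top(S_J^{-1}-I)v|\,d\mu\Big]\le C\big(p/\sqrt T+p^2/T\big)\le C\omega/C_1 .
\]
So $S_J^{-1}$ exists and is regular except with probability $C/C_1+T^{-2}$.

\medskip\noindent\textit{Step 3: the term $m$.}
Suppose $m\ge T^{-1/2}$ and $p\ge p_0$, where $p_0$ is a large constant. Let $a=1-\alpha-m/800$. Let $\cR$ be the event that $S_{\{1\}}^{-1}$ exists and is regular. This event is independent of $v_1$.

On $\Omega\cap\cR$, write $A=A_{\{1\}}$, $A'=A_\emptyset$, $x=Av_1=(x_0,x')$ and $y=v_1^\top Av_1$. Then $y\in[3p/8,T]$. The Sherman--Morrison formula gives $A'=A-xx^\top/(T+y)$, and so
\begin{equation}\label{self}
v_1^\top A'v_1=y-\frac{y^2}{T+y}\le y-\frac{p^2}{15T}.
\end{equation}
A fresh point $v=(1,\sqrt e\,U)$ is affected much less. Indeed, $v^\top A'v\ge v^\top Av-\psi(U)$, where
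\[
\psi(U)=\frac{2x_0^2+3p\langle U,x'\rangle^2}{T},\qquad\E_U\psi(U)\le\frac{3\|x\|^2}{T}\le\frac{Cp}{T}.
\]
Given $U$, the density of $v^\top Av$ is at most $1/\omega$. Hence $G_{A'}\le G_A+Cp/(\omega T)$, and in particular $G_A(\rho_a(A'))\ge a-Cp/(\omega T)\ge\theta/2$. By \eqref{dens},
\[
\rho_a(A')\ge\rho_a(A)-\frac{Cp}{T}\ge\rho_a(A)-\frac{p^2}{30T}.
\]
Together with \eqref{self}, this shows that $v_1\in\cE_a(A')$ whenever $y\le\rho_a(A)+p^2/(30T)$.

Recall that $\zeta_1=\one\{v_1\in\cE_a(A_\emptyset)\}-\one\{v_1\in\cE_a(A_{\{1\}})\}$. By symmetry, $\E N_a-a=\E\zeta_1$. On $\Omega\cap\cR$ we have just shown that
\[
\zeta_1\ge\one\big\{\rho_a(A)<v_1^\top Av_1\le\rho_a(A)+p^2/(30T)\big\}.
\]
Given a regular $A$, the event on the right has probability at least $m/180$ by \eqref{dens}. On $\Omega\setminus\cR$, \eqref{shell} gives $\zeta_1\ge-\one\{v_1\in\cB(A_{\{1\}})\}$. Given $v_2,\dots,v_T$, the latter event has probability at most $Cm$. For $C_1$ and $T$ large, it follows that
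\[
\E N_a-a\ge\frac m{180}\p(\cR)-Cm\,\p(\cR^c)-2\p(\Omega^c)\ge\frac m{400}.
\]
By \eqref{second}, $\E(N_a-a)^2\le Cm^2$. The Cauchy--Schwarz inequality now gives $\p(N_a-a\ge m/800)\ge c$. On this event $N_a\ge1-\alpha$. If $\Omega$ also holds, then $r_{1-\alpha}\le\rho_a(A_\emptyset)$, and the coverage is at most $a=1-\alpha-m/800$.

\medskip\noindent\textit{Step 4: the prediction error.}
Let $\gamma=c_1\min\{1,(\sqrt p\,\eta/\omega)^{2/3}\}$ with $c_1$ small. Suppose $\gamma\ge C_2(T^{-1/2}+m)$ with $C_2$ large. Rank $h_1,\dots,h_T$ in increasing order, breaking ties by index. Let $J$ be the set of indices whose rank lies in $(\lceil(1-\alpha-\gamma)T\rceil,\lceil(1-\alpha)T\rceil]$, with $J=\emptyset$ if $S$ is singular. Then $|J|\le2\gamma T$.

Put $\tau=\gamma\omega/p$. Define $\hat f(X_t)=\tau Y_t$ for $t\in J$, and $\hat f=0$ elsewhere. Assumption~\ref{a2} holds, because $d_{T+1}=0$ and
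\[
\frac1T\sum_{t\le T}\|d_t\|^2\le2\gamma\tau^2\cdot\frac{3p}2=\frac{3\gamma^3\omega^2}{p}\le\eta^2 .
\]
With probability at least $1/2$, the following all hold:
\begin{enumerate}
\item[(i)] $\Omega$ occurs and $S^{-1}$ is regular;
\item[(ii)] $|G(r_a)-a|\le\gamma/100$ for $a=1-\alpha$ and $a=1-\alpha-\gamma$;
\item[(iii)] $\big\|\frac1T\sum_{t\in J}v_tv_t^\top\big\|\le\nu:=C\big(p/T+\gamma\log(1/\gamma)\big)$.
\end{enumerate}
Item (i) follows from Step 2, and (ii) from \eqref{tail}. For (iii), the $v_t$ are isotropic and sub-Gaussian with an absolute constant. A matrix with $n$ independent such rows has norm at most $\sqrt n+C\sqrt p+u$, except with probability $2e^{-cu^2}$ \citep[Theorem 5.39]{versh}. Take $n=\lfloor2\gamma T\rfloor$ and $u^2=Cn\log(1/\gamma)$, and use a union bound over the $\binom Tn$ subsets of size $n$.

Assume (i)--(iii). For $t\in J$, the residual has squared norm $(1-\tau)^2e_t\in[1/3,\ e_t-\tau p/2]$. Lemma~\ref{radial} gives $\hat v_t^\top S^{-1}\hat v_t\le h_t-\gamma\omega/4$. Hence at least $\lceil(1-\alpha)T\rceil$ of the values $\hat v_t^\top S^{-1}\hat v_t$, $t\le T$, are at most
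\[
r^*=\max\{r_{1-\alpha-\gamma},\ r_{1-\alpha}-\gamma\omega/4\}.
\]
For $t\in J$ we have $\hat v_t=(I-\tau P)v_t$, where $P$ projects onto the last $p$ coordinates. So (iii) gives $\|\widehat S-S\|\le3\tau\nu$. Replacing $S^{-1}$ by $\widehat S^{-1}$ thus changes any calibration or test score by at most $Cp\tau\nu=C\nu\gamma\omega$. This is at most $\gamma\omega/200$ when $c_1$ and $p/T$ are small.

The coverage is therefore at most $G(r^*+\gamma\omega/100)\le G(r^*)+\gamma/100$. By (ii) and \eqref{dens}, $G(r^*)\le1-\alpha+\gamma/100-\gamma/24$. So the coverage is at most $1-\alpha-\gamma/50$.

\medskip\noindent\textit{Conclusion.}
If the conditions of Step 3 fail, then $m\le p_0/\sqrt T$, because $m\le p/\sqrt T$ always. If the condition of Step 4 fails, then $\gamma\le C_2(T^{-1/2}+m)$. So in every case one of the three models loses at least $c(T^{-1/2}+m+\gamma)$ in coverage, with probability at least $c$. Finally, either $m=1/C_1$ or $1/\omega\ge L_*/C_1$. Both cases give the stated bound.
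\end{proof}

\begin{proof}[Proof of Corollary~\ref{exact}]
Part (a) combines Theorems \ref{t2} and \ref{t3}. If $\sqrt T/p<L\le1$, then $L_*p^2/T>1$, and both sides are of order one.

For (b), let $g=Lp^2/T$, so that $Lp/\sqrt T=\sqrt{Lg}$. If $g\to0$, the bound of Theorem~\ref{t1} tends to zero for each fixed $\delta$. Conversely, $L_*p^2/T=\min\{g,\sqrt{g/L}\}$. By Theorem~\ref{t3}, the supremum stays away from zero along any subsequence on which $g$ does.
\end{proof}

\subsection{Strongly mixing noise}

\begin{proof}[Proof of Corollary~\ref{mix}]
Let $\gamma$ be the expression in parentheses in the statement. Put
\[
Z=F(\|v_{T+1}\|^2),\qquad W=\|\widetilde F-F\|_\infty+Lp\|S-I\|.
\]
The variable $Z$ is uniform on $[0,1]$. Suppose first that $\|S-I\|\le1/10$. By \eqref{expand}, for $t\le T+1$,
\[
\big|\hat h_t-\|v_t\|^2\big|\le Cp\big(\|S-I\|+\eta\big)+C\sqrt p\,\|d_t\|+3\|d_t\|^2 .
\]
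As in the proof of Lemma~\ref{l2}, the sum of the last two terms exceeds $b/L$ for at most a fraction $Cb$ of the indices $t\le T$. Hence $\|\widehat H-F\|_\infty$ and $|F(\hat h_{T+1})-Z|$ are both at most $C(W+\gamma)$. By \eqref{quant}, the events $\{Y_{T+1}\in\widehat C_\beta\}$ and $\{\beta\le Z\le1-\alpha+\beta\}$ can differ only if
\begin{equation}\label{near}
|Z-a|\le C(W+\gamma)\qquad\text{for }a=\beta\text{ or }a=1-\alpha+\beta .
\end{equation}
If $\|S-I\|>1/10$, then $W\ge1/20$ and \eqref{near} holds trivially. Since $(Z,W)$ is independent of $X_{T+1}$, it suffices to show that \eqref{near} has probability at most $C\gamma$.

Let $k=\lceil\sqrt{MT}\rceil$. We may assume $k\le T/2$, since otherwise $\gamma\ge c$. Define $W'$ as $W$, but from the first $n=T-k$ noise vectors. Then $W\le W'+C(1+Lp^2)k/T\le W'+C\gamma$.

We use two facts about strong mixing. By \citet[Proposition 7.1]{rio}, the empirical CDF of these $n$ scores has mean squared supremum error at most $CM(\log T)^2/n$. By \citet[Lemma 2.2]{dp}, centered Hilbert-valued variables that are bounded by $R$ and separated by lag $j$ have expected inner product at most $C\alpha_jR^2$. Applied to $v_tv_t^\top-I$ with $R=Cp$, the second fact gives
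\[
\E\Big\|\frac1n\sum_{t\le n}v_tv_t^\top-I\Big\|_F^2\le\frac{CMp^2}{n}.
\]
Hence $\E W'^2\le C\gamma^2$.

The variables $W'$ and $Z$ are separated by more than $k$ steps, and $\alpha_k\le M/k$ by monotonicity. Let $j_0=\lceil\log_2T\rceil$. We split according to whether $W'\le\gamma$, or $2^j\gamma<W'\le2^{j+1}\gamma$ for some $0\le j<j_0$, or $W'>2^{j_0}\gamma$. For each $a$, this gives
\begin{align*}
\p\big(|Z-a|\le C(W'+\gamma)\big)
&\le C\gamma+\sum_{j=0}^{j_0-1}\Big(C2^j\gamma\,\p(W'>2^j\gamma)+\alpha_k\Big)+\p(W'>2^{j_0}\gamma)\\
&\le C\gamma+C\gamma\sum_{j\ge0}2^{-j}+\frac{j_0M}{k}+\frac C{T^2}\ \le\ C\gamma .\qedhere
\end{align*}
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Amann et al.(2023)]{als} N. Amann, H. Leeb and L. Steinberger. Uncertainty quantification via cross-validation and its variants under algorithmic stability. arXiv:2312.14596, 2023.

\bibitem[Barber and Pananjady(2025)]{bp} R. F. Barber and A. Pananjady. Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471, 2025.

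\bibitem[Chatterjee et al.(2025)]{cdh} S. Chatterjee, P. Diaconis and S. Holmes. Estimating the size of a set using cascading exclusion. arXiv:2508.05901, 2025.

\bibitem[Dehling and Philipp(1982)]{dp} H. Dehling and W. Philipp. Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Ann. Probab.}, 10:689--701, 1982.

\bibitem[Di Bucchianico et al.(2001)]{dem} A. Di Bucchianico, J. H. J. Einmahl and N. A. Mushkudiani. Smallest nonparametric tolerance regions. \emph{Ann. Statist.}, 29:1320--1343, 2001.

\bibitem[Dua et al.(2026)]{dua} S. Dua, S. P. Chepuri and G. Mateos. Conformal prediction for multivariate time series over graphs. arXiv:2612.36762, 2026.

\bibitem[Henderson et al.(2024)]{hmg} I. Henderson, A. Mazoyer and F. Gamboa. Adaptive inference with random ellipsoids through Conformal Conditional Linear Expectation. arXiv:2409.18508, 2024.

\bibitem[Liang and Barber(2023)]{lb} R. Liang and R. F. Barber. Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295, 2023.

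\bibitem[Massart(1990)]{massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18:1269--1283, 1990.

\bibitem[Meyer and Xu(2026)]{mx} L. Meyer and W. Xu. A kernel nonconformity score for multivariate conformal prediction. arXiv:2604.21595, 2026.

\bibitem[Pinelis(1994)]{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.

\bibitem[Rio(2017)]{rio} E. Rio. \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer, 2017.

\bibitem[Rogers and Wagner(1978)]{rw} W. H. Rogers and T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. \emph{Ann. Statist.}, 6:506--514, 1978.

\bibitem[Steinberger and Leeb(2023)]{sl} L. Steinberger and H. Leeb. Conditional predictive inference for stable algorithms. \emph{Ann. Statist.}, 51:290--311, 2023.

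\bibitem[Tropp(2012)]{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem[van der Vaart and Wellner(1996)]{vw} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Vershynin(2012)]{versh} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, pages 210--268. Cambridge University Press, 2012.

\bibitem[Vovk et al.(2005)]{vovk} V. Vovk, A. Gammerman and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem[Xu et al.(2024)]{xjx} C. Xu, H. Jiang and Y. Xie. Conformal prediction for multi-dimensional time series by ellipsoidal sets. arXiv:2403.03850, 2024.

\bibitem[Xu and Xie(2023)]{xx} C. Xu and Y. Xie. Conformal prediction for time series. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 45, 2023. arXiv:2010.09107.

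\bibitem[Yu et al.(2026)]{yu} Y. Yu, S. Zou, T. Pulkkinen and Y. Chen. Stable multivariate functional time series prediction for major geomagnetic indices. arXiv:2606.14417, 2026.

\end{thebibliography}
\end{document}
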